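\documentclass{article}
\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\title{Proving Gradient Explosion in Batch-Normalized\\ ReLU Networks of Finite Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Batch Normalization (BN) fixes the scale of the activations in a deep network, yet mean field theory predicts that it makes gradients grow exponentially with depth. That prediction assumes infinite width and convergence of the representations to a symmetric fixed point. We prove it for ReLU and leaky ReLU networks without either assumption. The result holds in training mode, with Gaussian or orthogonal weights, for every non-degenerate batch whose size exceeds a constant, and up to depths exponential in the width. No relation between width and batch size is required. In particular, orthogonal weights, which keep gradients bounded in linear BN networks, fail to do so with ReLU. The proof follows a quantity that we call the \textit{transverse volume} of a perturbation.
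\end{abstract}

\section{Introduction}

We take the basics of BN as known; see \cite{IS} for the method and \cite{Yang,DKBHL} for its theory at initialization. Recall that a batch of $n$ samples with $d$ features is a matrix $X_0\in\R^{n\times d}$, and that a fully connected BN network computes
\begin{equation}\label{net}
X_{\ell+1}=\phi\big(\mathrm{BN}(X_\ell W_{\ell+1})\big).
\end{equation}
Here $\mathrm{BN}$ replaces each column $h$ by $\sqrt n\,Gh/\|Gh\|$, where $G=\mathrm{Id}-\one\one^\top/n$ subtracts the batch mean. We consider the activations
\[
\phi(t)=\frac{t+\beta|t|}{2},\quad 0<\beta\le1,\qquad\text{and put}\qquad \theta=\frac{\beta^2}{1+\beta^2},\quad q=\frac{2\theta}{\pi}.
\]
The value $\beta=1$ gives ReLU, and the other values give the leaky ReLUs up to scale.

BN has two well-known effects on deep random networks. It counteracts \textit{rank collapse} of the representations \cite{DKBHL,DJB}, and it is observed to cause \textit{gradient explosion} \cite{PSC,Lab,Yang}. The usual explanation of the second effect is the following calculation.

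\begin{lemma}\label{mf}
If $g$ is a standard normal variable, then
\[
\frac{\E\,\phi'(g)^2}{\operatorname{Var}\phi(g)}=\frac1{1-q}.
\]
For ReLU this equals $\pi/(\pi-1)$.
\end{lemma}

If the pre-activations of each neuron look like a large Gaussian sample, this is the factor by which one layer multiplies a squared perturbation. Yang et al.\ \cite{Yang} developed a mean field theory of the effect for finite batches and general activations. They let the width tend to infinity and work at a permutation-symmetric fixed point of the Gram matrix of the batch. For ReLU, their analysis of convergence to this point is local.

The finite-width results of \cite{DKBHL,DJB,JDB} concern the forward pass, and assume either linear activations or geometric ergodicity. Meterez et al.\ \cite{Met} showed that explosion is not inevitable: with $\beta=0$, orthogonal weights and a full-rank batch of size $n=d$, gradients stay bounded at all depths. They treated non-linear activations experimentally. Soleymani et al.\ \cite{SHDJ} use specially chosen, nearly rank-deficient batches to exhibit large worst-case Lipschitz constants. To our knowledge, it has remained open to prove explosion in a ReLU network of finite width at an arbitrary given batch.

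In this article we give such a proof. There are two obstacles. A few samples may carry almost all the variance of the batch, and then Lemma~\ref{mf} does not apply. Also, the derivatives of the batch mean and variance may cancel a perturbation. We show that a batch which gains little from centering develops a large eigenvalue, so that it gains from normalization one layer later. We then measure a perturbation by a determinant over many samples, of which the batch statistics can spoil only a few directions. The precise statement is Theorem~\ref{main} below.

Several of our tools have precedents. Determinants serve as potentials for the forward pass in \cite{Met}, and the sign symmetry of the weights is a standard device for unnormalized ReLU networks \cite{HN}. The reweighting in Step~1 of the proof is a form of Maronna's scatter estimator \cite{Mar}, used in the way outlier removal is used in \cite{DV}.

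\section{Main Result}

Throughout, $w$ is a standard Gaussian vector in $\R^d$, $\|\cdot\|$ is the Euclidean norm, and $|\cdot|$ acts entrywise. A measurable function of $w$ is \textit{angular} if it depends only on $w/\|w\|$. We call a random $d\times d$ matrix with columns $w_1,\ldots,w_d$ \textit{admissible} if each column has a uniformly distributed direction and, for every angular $F$ with values in $[0,1]$ and every $s>0$,
\begin{equation}\label{adm}
P\Big\{\Big|\frac1d\sum_{j=1}^dF(w_j)-\E F(w)\Big|>s\Big\}\le2e^{-ds^2}.
\end{equation}

Let $\dot X_\ell$ be the derivative of $X_\ell$ in a deterministic direction $\dot X_0$. The chain rule is applied to the batch means and variances as well, and $\phi'(0)$ may be given any fixed value. Omitting the layer index, set
\[
Z=\frac{GX}{\|GX\|_F},\qquad \Delta=\frac{G\dot X}{\|GX\|_F},\qquad \lambda=\|Z\|_{\mathrm{op}}^2,\qquad \rho=1-\lambda .
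\]
Thus $\rho>0$ exactly when the centered batch has rank at least two.

Fix an integer $k=m+1\le n$, and let the subscript $I$ select the first $k$ rows. Call a batch \textit{regular} if $\rho>0$ and the rows $z_1,\ldots,z_k$ of $Z$ are non-zero. Let $\Pi$ be the orthogonal projection of $\R^d$ onto $\{z_1,\ldots,z_k\}^\perp$. Let $T$ be an $m\times k$ matrix with orthonormal rows and $T\one=0$. The \textit{transverse volume} is
\[
\Phi=\det(T\Gamma T^\top)^{1/m},\qquad\text{where}\quad\Gamma=\Delta_I\Pi\Delta_I^\top .
\]

\begin{theorem}\label{main}
Let $0<\beta\le1$ and
\[
0<r<r_\beta:=\frac{2q^2}{(1+q)(1+6q)}.
\]
There are constants $k,c,C>0$, depending only on $\beta$ and $r$, with the following property. Let $n\ge k$, $d$ and $L$ be arbitrary, let $X_0$ be regular, and let $W_1,\ldots,W_L$ be independent and admissible. Then for each $\dot X_0$, with probability at least $1-CLe^{-cd}$,
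\[
\|(\dot X_\ell)_I\|_F^2\ \ge\ \frac{mnd}{30}\,\Phi_0\,\exp\big(r\ell-\log^2\rho_0\big)\qquad\text{for all }1\le\ell\le L .
\]
For ReLU, $r_1=2/((\pi+1)(\pi+6))$, so one may take $r=1/20$.
\end{theorem}

\begin{proof}
Let $0<\varepsilon<1/20$ be a constant to be chosen at the end; $k$ will depend only on $\varepsilon$. ``With high probability'' means with probability at least $1-Ce^{-cd}$, for constants that do not depend on $n$, $d$, $Z$ or $\Delta$.

We first study one layer. Fix a regular $Z$ and any $\Delta$, and use primes for the next layer. For a neuron with weights $w$, put
\[
h=Zw,\quad \delta=\Delta w,\quad u=\frac h{\|h\|},\quad v=\frac{\delta-\langle u,\delta\rangle u}{\|h\|},\quad S=\operatorname{diag}(\operatorname{sign}h_I),
\]
\[
y=u+\beta G|u|,\qquad x=T(v_I+\beta Sv_I).
\]
Here $v$ is the derivative of $u$, and $S^2=\mathrm{Id}$ almost surely. The functions $x$ and $y$ are angular, and $\|y\|\le2$. Let $Y$ have columns $y(w_j)$. By (\ref{net}),
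\[
GX'=\tfrac{\sqrt n}{2}\,Y,\qquad Z'=\frac{Y}{\|Y\|_F},\qquad T\Delta_I'=\frac{[x(w_1),\ldots,x(w_d)]}{\|Y\|_F}.
\]
Put $a=\E\|u\|_1^2/n\in(0,1]$. Since $u$ is odd in $w$ and $|u|$ is even,
\begin{equation}\label{ynorm}
\E\|y\|^2=1+\beta^2(1-a)=(1+\beta^2)(1-\theta a).
\end{equation}

Write $\|\xi\|_B^2=\xi^\top B\xi$. Every positive semidefinite $m\times m$ matrix $M$ satisfies $m\det(M)^{1/m}=\inf\tr(BM)$, the infimum being over positive definite $B$ with $\det B=1$. Combining this with least squares gives
\begin{equation}\label{var}
m\|Y\|_F^2\,\Phi'=\inf_{A,B}\ \sum_{j=1}^d\|x(w_j)-Ay_I(w_j)\|_B^2 ,
\end{equation}
where $A$ runs over all $m\times k$ matrices.

\medskip\noindent\textbf{Step 1: Averaging without moment assumptions.}
\textit{Let $\zeta(w)\in\R^D$ be angular and let $0<\eta<1$. There is an even angular function $\psi$ with values in $[0,1]$ such that $\E\psi\ge1-\eta$, the matrix $M=\E\,\psi\zeta\zeta^\top$ is finite, and with high probability}
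\[
\frac1d\sum_{j=1}^d\zeta(w_j)\zeta(w_j)^\top\succeq(1-\eta)M .
\]
\textit{The constants depend only on $D$ and $\eta$.}

Put $H=\frac12\big(\zeta(w)\zeta(w)^\top+\zeta(-w)\zeta(-w)^\top\big)$ and $R=2D/\eta$. Let $\psi_0$ be the indicator of $\{\tr H\le t\}$, with $t$ so large that $\E\psi_0\ge1-\eta/2$. Define
\[
M_i=\E\,\psi_iH,\qquad \psi_{i+1}=\frac{\psi_0}{1+\tr(M_i^{-1}H)/R}.
\]
All the $\psi_i$ are positive on the same set. Hence the $M_i$ have a common range, which contains the range of $H$ almost surely on that set, and we take inverses on this range. By induction, both $\psi_i$ and $M_i$ decrease. The identity
\[
\psi_0-\psi_{i+1}=\psi_{i+1}\tr(M_i^{-1}H)/R
\]
implies $\E(\psi_0-\psi_{i+1})=\tr(M_i^{-1}M_{i+1})/R\le\eta/2$, and also $\psi_{i+1}H\preceq RM_i$.

So the limit $\psi$ of the $\psi_i$ satisfies $\E\psi\ge1-\eta$ and $\psi\zeta\zeta^\top\preceq2RM$ almost surely. On the range of $M$, the matrix $\psi M^{-1/2}\zeta\zeta^\top M^{-1/2}$ has mean $\mathrm{Id}$ and entries in $[-2R,2R]$. Apply (\ref{adm}) to each entry with accuracy $\eta/D$, and use $\psi\le1$.

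\medskip\noindent\textbf{Step 2: Regularity persists.}
\textit{There is an absolute constant $\rho_*\in(0,1)$ such that, with high probability, $Z'$ is regular and}
\begin{equation}\label{rho}
\rho'\ge\min(\rho_*,2\rho).
\end{equation}

Let $V(Z)$ be the sum of the Gram determinants of all unordered pairs of rows of $Z$. If $\lambda_i$ are the eigenvalues of $ZZ^\top$, then $V(Z)=(1-\sum\lambda_i^2)/2$, so $\rho/2\le V(Z)\le\rho$.

Let $0<\tau\le1$, and fix a pair $J$ of linearly independent rows. Apply Step~1 to $\zeta=y_J$ with $\eta=\tau/20$. Since $\psi$ is even, $M\succeq\E\,\psi u_Ju_J^\top$. The determinant of the last matrix is $\det(Z_JZ_J^\top)\det Q$, where $Q$ is the quadratic form
\[
Q(\alpha)=\E\,\psi\,\langle\alpha,w\rangle^2/\|h\|^2
\]
on the plane spanned by the two rows.

For a unit vector $\alpha$ we have $P\{|\langle\alpha,w\rangle|\ge1/4\}\ge4/5$. Also $P\{\|h\|^2\le4\}\ge3/4$, because $\E\|h\|^2=1$. Therefore
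\[
Q(\alpha)\ge\Big(\frac{11}{20}-\frac1{20}\Big)\frac1{64}=\frac1{128}.
\]

Suppose in addition that $\rho\le\tau^2$. Let $\nu$ be a top right singular vector of $Z$, and choose a unit $\alpha\perp\nu$ in the plane. Write $\tilde w=w-\langle\nu,w\rangle\nu$, so that $\E\|Z\tilde w\|^2=\rho$. With probability at least $1/2$, both $|\langle\alpha,\tilde w\rangle|\ge1/4$ and $\|Z\tilde w\|^2\le4\tau^2$. Independently, $|\langle\nu,w\rangle|\le\tau$ with probability at least $\tau/2$. When all three hold, $\|h\|^2\le5\tau^2$. So for this $\alpha$,
\[
Q(\alpha)\ge\Big(\frac\tau4-\frac\tau{20}\Big)\frac1{80\tau^2}=\frac1{400\tau}.
\]
Thus $\det Q\ge128^{-2}$ always, and $\det Q\ge(128\cdot400\,\tau)^{-1}$ if $\rho\le\tau^2$.

When the conclusion of Step~1 holds for $J$, we have $\det(Y_JY_J^\top)\ge\frac12d^2\det(Z_JZ_J^\top)\det Q$. By Markov's inequality, with high probability such pairs carry at least half of the sum $V(Z)$. Since $\|Y\|_F^2\le4d$, there is an absolute $c_0\in(0,1)$ such that on this event $\rho'\ge c_0\rho$, and $\rho'\ge c_0\rho/\tau$ if $\rho\le\tau^2$. Taking $\tau=c_0/2$ and $\rho_*=c_0\tau^2$ proves (\ref{rho}).

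Finally, let $i\le k$. If $u_i<0$ then $y_i<0$, and $P\{u_i<0\}=1/2$. By (\ref{adm}), $z_i'\ne0$ with high probability.

\medskip\noindent\textbf{Step 3: One neuron.}
For $A$ and $B$ as in (\ref{var}), split $x-Ay_I$ into its odd and even parts in $w$:
\[
\xi_-=Tv_I-Au_I,\qquad \xi_+=\beta\big(TSv_I-A(G|u|)_I\big).
\]
\textit{If $k$ is large enough in terms of $\varepsilon$, then for each $A$ and $B$, with probability at least $1-\varepsilon$,}
\begin{equation}\label{neuron}
\|h\|^2\big(\|\xi_-\|_B^2+\|\xi_+\|_B^2\big)\ge(1-\varepsilon)(1+\beta^2)\,m\,\rho^\varepsilon\,\Phi .
\end{equation}

This is trivial if $\Phi=0$. Otherwise rescale $\Delta$ and $A$ so that $\Phi=1$. Then $K=B^{1/2}T\Gamma T^\top B^{1/2}$ has determinant $1$. Let $\Lambda\ge1$ be its largest eigenvalue. We distinguish two cases.

\smallskip\textit{Case 1: $\Lambda$ is large.} Let $f$ be a unit top eigenvector of $K$, and put
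\[
b=T^\top B^{1/2}f,\qquad \alpha=\Delta_I^\top b-Z_I^\top A^\top B^{1/2}f.
\]
Then $\|\Pi\alpha\|^2=b^\top\Gamma b=\Lambda$, and
\[
p(w):=\|h\|^3\langle f,B^{1/2}\xi_-\rangle=\|Zw\|^2\langle\alpha,w\rangle-\langle Zw,\Delta w\rangle\langle Z_I^\top b,w\rangle
\]
is a cubic polynomial. Choose a unit vector $\nu$ in the span of $z_1,\ldots,z_k$ such that $Z_I^\top b$ is a multiple of $\nu$. For $\tilde w=w-\langle\nu,w\rangle\nu$ we have
\[
p(\tilde w)=\|Z\tilde w\|^2\langle\alpha,\tilde w\rangle,\qquad \E\|Z\tilde w\|^2\ge\rho,\qquad \E\langle\alpha,\tilde w\rangle^2\ge\Lambda .
\]
Squares of centered jointly Gaussian variables are non-negatively correlated, so
\[
\E\big[p(\tilde w)\langle\alpha,\tilde w\rangle\big]\ge\rho\,\E\langle\alpha,\tilde w\rangle^2 .
\]
By the Cauchy--Schwarz inequality, $\E p(\tilde w)^2\ge\rho^2\Lambda$. The Hermite expansion shows that a cubic polynomial $F$ in one variable satisfies $F(0)^2\le\frac32\E F(g)^2$ for standard normal $g$. Applying this in the direction $\nu$ gives $\E p(w)^2\ge\frac23\rho^2\Lambda$.

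The Carbery--Wright inequality \cite{CW} states that a non-zero polynomial of degree at most $3$ in a standard Gaussian vector satisfies $P\{|p|\le t(\E p^2)^{1/2}\}\le C_0t^{1/3}$, with $C_0$ absolute. Also $P\{\|h\|^2>2/\varepsilon\}\le\varepsilon/2$. Hence there is $C_\varepsilon$, depending only on $\varepsilon$, such that with probability at least $1-\varepsilon$,
\[
\|h\|^2\|\xi_-\|_B^2\ge p(w)^2/\|h\|^4\ge2\rho^2\Lambda/C_\varepsilon .
\]
This proves (\ref{neuron}) when $\Lambda\ge C_\varepsilon m/\rho^2$.

\smallskip\textit{Case 2: $\Lambda<C_\varepsilon m/\rho^2$.} Condition on $w-\Pi w$. This fixes $h_I$ and $S$, while $\gamma=\Delta_I\Pi w$ still has law $N(0,\Gamma)$. Consider the subspace
\[
\mathcal N=\operatorname{span}\{\one,\ S\one,\ h_I,\ Sh_I,\ T^\top A\one,\ ST^\top A\one\}\subset\R^k .
\]
It is fixed by the conditioning, and $S\mathcal N=\mathcal N$. We have
\begin{align*}
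\|h\|\,\xi_-&=T\delta_I-Ah_I-\frac{\langle h,\delta\rangle}{\|h\|^2}\,Th_I,\\
\|h\|\,\xi_+/\beta&=TS\delta_I-ASh_I-\frac{\langle h,\delta\rangle}{\|h\|^2}\,TSh_I+\frac{\|h\|_1}{n}\,A\one .
\end{align*}
All the terms on the right that involve batch statistics lie in $T\mathcal N$. Since $TT^\top=\mathrm{Id}$, there are vectors $c_\pm\in\R^k$, fixed by the conditioning, with
\begin{equation}\label{coset}
\|h\|\,\xi_-\in T(\gamma+c_-+\mathcal N),\qquad \|h\|\,\xi_+/\beta\in T(S\gamma+c_++\mathcal N).
\end{equation}

Give the quotient $\R^k/\mathcal N$ the norm $\|[z]\|=\min\{\|Tz'\|_B:z'\in z+\mathcal N\}$. As $\ker T\subset\mathcal N$, projecting $B^{1/2}Tz$ onto $(B^{1/2}T\mathcal N)^\perp$ identifies the quotient isometrically with a subspace of $\R^m$ of dimension $m_1\ge m-5$. The covariance of $[\gamma]$ is the compression of $K$ to this subspace. By eigenvalue interlacing, its determinant is at least $\Lambda^{-5}$. The map induced by $S$ on the quotient is an involution, so it has determinant $\pm1$. Therefore the covariance of $[S\gamma]$ has the same determinant as that of $[\gamma]$.

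Let $U$ be any Gaussian vector in dimension $m_1$, with arbitrary mean, whose covariance eigenvalues $\mu_i$ have geometric mean $\mu>0$. For $t>0$,
\[
\E e^{-t\|U\|^2}\le\prod_i(1+2t\mu_i)^{-1/2}\le(1+2t\mu)^{-m_1/2}.
\]
For $0<s<1$, Markov's inequality with $2t\mu=s/(1-s)$ gives
\[
P\{\|U\|^2\le(1-s)m_1\mu\}\le\big((1-s)e^{s}\big)^{m_1/2}\le e^{-s^2m_1/4}.
\]
Apply this with $s=\varepsilon/2$ to $[\gamma+c_-]$ and to $[S\gamma+c_+]$. By (\ref{coset}), with probability at least $1-2e^{-\varepsilon^2(m-5)/16}$, the left side of (\ref{neuron}) is at least
\[
(1+\beta^2)(1-\varepsilon/2)(m-5)\big(C_\varepsilon m/\rho^2\big)^{-5/(m-5)}.
\]
For $m$ large in terms of $\varepsilon$, this proves (\ref{neuron}). We fix such a $k=m+1$.

\medskip\noindent\textbf{Step 4: One layer.}
Put $t=\min(\lambda,1/2)$ and $\chi(s)=2s^2/(1+5s)$. The function $\chi$ is increasing, convex and $\frac25$-Lipschitz on $[0,\infty)$. \textit{With high probability, $\|GX'\|_F^2\ge nd/8$ and}
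\begin{equation}\label{layer}
\Phi'\ge(1-11\varepsilon)\,\rho^\varepsilon\kappa(Z)\,\Phi,\qquad\text{where}\quad \kappa(Z)=\frac{\E\min(\|h\|^{-2},4)}{1-\theta a}.
\end{equation}
\textit{Moreover,}
\begin{equation}\label{gain}
\log\kappa(Z)\ge\chi(t+\theta a).
\end{equation}

We begin with (\ref{gain}). Let $F(s)=1/s$ for $s\ge1/2$ and $F(s)=4-4s$ for $0\le s\le1/2$. Then $F$ is convex and $F(s)\le\min(1/s,4)$. Write $\|h\|^2=\sum\lambda_ig_i^2$ with independent standard normal $g_i$ and $\lambda_1=\lambda$. Jensen's inequality, conditionally on $g_1$, gives
\[
\E F(\|h\|^2)\ge\E F\big(1+\lambda(g_1^2-1)\big).
\]
The right side is convex in $\lambda$ and minimal at $0$, so we may replace $\lambda$ by $t$. The variable $U=1+t(g_1^2-1)$ is at least $1/2$. By the Cauchy--Schwarz inequality,
\[
\E\min(\|h\|^{-2},4)\ge\E\frac1U=1+\E\frac{(U-1)^2}{U}\ge1+\frac{\big(\E(U-1)^2\big)^2}{\E(U-1)^2U}=1+\frac{2t^2}{1+4t}.
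\]
The logarithm of the right side is at least $2t^2/(1+4t+2t^2)\ge\chi(t)$. Hence $\log\kappa(Z)\ge\chi(t)+\theta a\ge\chi(t+\theta a)$.

Now apply Step~1 to $\zeta=(x,y_I)$ with $\eta=\varepsilon$. With high probability, simultaneously for all $A$ and $B$,
\begin{align*}
\frac1d\sum_j\|x(w_j)-Ay_I(w_j)\|_B^2&\ge(1-\varepsilon)\,\E\,\psi\big(\|\xi_-\|_B^2+\|\xi_+\|_B^2\big)\\
&\ge(1-\varepsilon)^2(1+\beta^2)\,m\rho^\varepsilon\Phi\,\big(\E\min(\|h\|^{-2},4)-8\varepsilon\big).
\end{align*}
The cross term vanishes in the first line because $\psi$ is even. The second line uses Step~3 and $\E\psi\ge1-\varepsilon$. By (\ref{adm}), with high probability $\|Y\|_F^2/d$ is within $\varepsilon$ of $\E\|y\|^2\ge1$. This gives the bound on $\|GX'\|_F^2$. Together with (\ref{ynorm}), (\ref{var}) and $\E\min(\|h\|^{-2},4)\ge1$, it also gives (\ref{layer}).

\medskip\noindent\textbf{Step 5: A small gain is followed by a large one.}
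\textit{With high probability, $t'=\min(\lambda',1/2)$ satisfies}
\begin{equation}\label{trade}
t'+\theta a+qt\ge q-3\varepsilon .
\end{equation}

Decomposing $w$ along $z_i$ and using $\E|g|^3=2\E|g|$, we get $\E\,|h_i|\,\|h\|^2\le(1+\lambda)\E|h_i|$. H\"older's inequality gives $(\E|h_i|)^3\le(\E|u_i|)^2\,\E\,|h_i|\,\|h\|^2$. Thus, for every $i\le n$,
\[
(\E|u_i|)^2\ge\frac{(\E|h_i|)^2}{1+\lambda}\ge\frac2\pi(1-t)\|z_i\|^2 .
\]
Since $\E y=\beta G\,\E|u|$, it follows that
\[
1\ge\|\E y\|^2=\beta^2\Big(\sum_i(\E|u_i|)^2-\frac{(\E\|u\|_1)^2}{n}\Big)\ge\beta^2\Big(\frac2\pi(1-t)-a\Big).
\]
Let $\bar y=Y\one/d$. Apply (\ref{adm}) to the component of $y$ along $\E y$, and to $\|y\|^2$. With high probability, $\|\bar y\|\ge\|\E y\|-\varepsilon$ and $\|Y\|_F^2/d\le1+\beta^2+\varepsilon$. Then
\[
\lambda'\ge\frac{d\,\|\bar y\|^2}{\|Y\|_F^2}\ge\frac{\|\E y\|^2}{1+\beta^2}-3\varepsilon\ge q(1-t)-\theta a-3\varepsilon .
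\]
The right side is below $1/2$, so it also bounds $t'$ from below.

\medskip\noindent\textbf{Step 6: All layers.}
The matrix $W_{j+1}$ is independent of $(Z_j,\Delta_j)$. Hence the conclusions of Steps 2, 4 and 5 hold at all layers with probability at least $1-CLe^{-cd}$. We work on this event.

Put $s_j=t_j+\theta a_j$. Summing (\ref{trade}) over $0\le j<\ell$ gives
\[
(1+q)\sum_{j<\ell}s_j+\frac12\ge\ell(q-3\varepsilon).
\]
Note that $\chi(q/(1+q))=r_\beta$. By (\ref{gain}) and the properties of $\chi$,
\[
\sum_{j<\ell}\log\kappa(Z_j)\ge\ell\,\chi\Big(\frac1\ell\sum_{j<\ell}s_j\Big)\ge\ell\Big(r_\beta-\frac65\varepsilon\Big)-\frac15 .
\]
By (\ref{rho}), $\rho_j\ge\min(\rho_*,2^j\rho_0)$. With $\omega=\log(1/\rho_0)$, this yields
\[
\sum_{j<\ell}\log\frac1{\rho_j}\le\ell\log\frac1{\rho_*}+\omega+\frac{\omega^2}{2\log2}\le\ell\log\frac1{\rho_*}+1+\omega^2 .
\]
The constant $\rho_*$ does not depend on $\varepsilon$, so we can choose $\varepsilon$ such that
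\[
r_\beta-\tfrac65\varepsilon+\log(1-11\varepsilon)-\varepsilon\log(1/\rho_*)\ge r .
\]
Iterating (\ref{layer}) gives $\Phi_\ell\ge\Phi_0\exp(r\ell-\omega^2-6/5)$. Finally,
\[
\|(\dot X_\ell)_I\|_F^2\ge\|GX_\ell\|_F^2\,\|T(\Delta_\ell)_I\|_F^2\ge\frac{nd}{8}\,m\Phi_\ell ,
\]
and $8e^{6/5}<30$.
\end{proof}

To obtain statements about gradients, it remains to choose $\dot X_0$. We may assume $d\ge2k$, since enlarging $C$ makes the probability bound empty for smaller $d$.

First suppose that the batch is scaled so that $\|GX_0\|_F^2=nd$. Let $O$ be an $m\times d$ matrix whose rows are orthonormal and orthogonal to $z_1,\ldots,z_k$. Take $(\dot X_0)_I=T^\top O$, with all other rows zero. Then $\|\dot X_0\|_F^2=m$ and $\Phi_0=1/(nd)$.

Next suppose that $z_1,\ldots,z_k$ are linearly independent. Let the columns of $U_1$ be an orthonormal basis of their span, and let $U_2$ have $k$ orthonormal columns orthogonal to it. Put $\Xi=U_1U_2^\top-U_2U_1^\top$. Rotating $W_1$ to $e^{s\Xi}W_1$ has the same first-order effect as the direction $\dot X_0=X_0\Xi$. For this direction, $\Phi_0=\det(TZ_IZ_I^\top T^\top)^{1/m}>0$.

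Since the samples can be relabelled, we obtain the following.

\begin{corollary}\label{cor}
Let $\beta,r,k$ and the weights be as in Theorem~\ref{main}. Each of the following statements holds with probability at least $1-CLe^{-cd}$.
\begin{enumerate}
\item If $GX_0$ has rank at least two, at least $k$ non-zero rows, and $\|GX_0\|_F^2=nd$, then
\[
\Big\|\frac{\partial X_L}{\partial X_0}\Big\|_{\mathrm{op}}^2\ge\frac1{30}\exp\big(rL-\log^2\rho_0\big).
\]
\item If $GX_0$ has rank at least $k$, then the derivative of $X_L$ along $s\mapsto e^{s\Xi}W_1$ at $s=0$ has squared Frobenius norm at least $c(X_0)\,e^{rL}$, where $c(X_0)>0$ does not depend on $L$.
\end{enumerate}
\end{corollary}

The weights entered the argument only through admissibility. We now check this property for the two standard initializations.

\section{Examples and Results}

\begin{definition}
A network has \textbf{Gaussian weights} if all entries of all the $W_\ell$ are independent centered normal variables with a common positive variance. It has \textbf{orthogonal weights} if the $W_\ell$ are independent and Haar distributed on the orthogonal group.
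\end{definition}

In both cases each column has a uniformly distributed direction, so only (\ref{adm}) needs verification.

\subsection{Batch Normalization with Gaussian weights}

The columns are independent, and (\ref{adm}) follows from Hoeffding's inequality. For ReLU, Corollary~\ref{cor} therefore shows that the squared norm of the Jacobian grows at least like $e^{L/20}$, for depths up to $e^{cd/2}$, except with probability $Ce^{-cd/2}$. The batch may be much smaller or much larger than the width. Some restriction on the depth is natural, because a whole ReLU layer switches off a given sample with probability $2^{-d}$.

We can compare (\ref{layer}) with mean field theory. At the symmetric state $ZZ^\top=G/(n-1)$, the vector $h$ is a centered and rescaled Gaussian sample. As $n\to\infty$, we have $\|h\|^2\to1$ in probability and $a\to2/\pi$. Hence
\[
\kappa(Z)\to\frac1{1-q},
\]
which is the constant of Lemma~\ref{mf}. So our one-layer gain recovers the mean field value at that state. The smaller rate $r_\beta$ is a guarantee that holds wherever the representations go.

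\subsection{Batch Normalization with orthogonal weights}

Here the columns are dependent. We use the Brascamp--Lieb inequality of Barthe, Cordero-Erausquin, Ledoux and Maurey \cite{BCLM}: for the columns of a Haar matrix in $SO(d)$ and non-negative measurable functions $f_j$ on the unit sphere,
\[
\E\prod_{j=1}^df_j(w_j)\le\prod_{j=1}^d\big(\E f_j(w_j)^2\big)^{1/2}.
\]
Changing the sign of one column extends this to the full orthogonal group. For $F$ with values in $[0,1]$, take $f_j=e^{t(F-\E F)}$. By Hoeffding's lemma, the right side is at most $e^{dt^2/4}$. Markov's inequality with $t=\pm2s$ gives (\ref{adm}).

Thus Theorem~\ref{main} and Corollary~\ref{cor} hold for orthogonal weights with the same constants. This includes the setting $n=d$ of \cite{Met}, where the linear network has bounded gradients. For any fixed $\beta>0$, however small, the same architecture has exponentially growing gradients once $d$ is large enough.

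\section{Conclusion}

We have shown that gradient explosion in batch-normalized ReLU and leaky ReLU networks occurs at finite width, for every regular batch above a constant size, and with both Gaussian and orthogonal weights. No convergence of the representations is needed.

The main step is that one layer multiplies the transverse volume by nearly $\kappa(Z)$ or more, even when the batch statistics are differentiated. This gain comes from centering when the variance is spread over the samples. Otherwise it comes from normalization one layer later.

The constant $k$ given by the proof is large, and we do not claim that the rate $r_\beta$ is optimal. Very small batches, the exact rate, and activations outside the leaky ReLU family are not covered.

\begin{thebibliography}{BCLM11}

\bibitem[BCLM11]{BCLM} F.~Barthe, D.~Cordero-Erausquin, M.~Ledoux and B.~Maurey. Correlation and Brascamp--Lieb inequalities for Markov semigroups. \textit{International Mathematics Research Notices}, 2011.

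\bibitem[CW01]{CW} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \textit{Mathematical Research Letters}, 8, 2001.

\bibitem[DJB21]{DJB} H.~Daneshmand, A.~Joudaki and F.~Bach. Batch normalization orthogonalizes representations in deep random networks. \textit{NeurIPS}, 2021.

\bibitem[DKB$^+$20]{DKBHL} H.~Daneshmand, J.~Kohler, F.~Bach, T.~Hofmann and A.~Lucchi. Batch normalization provably avoids rank collapse for randomly initialised deep networks. \textit{NeurIPS}, 2020.

\bibitem[DV04]{DV} J.~Dunagan and S.~Vempala. Optimal outlier removal in high-dimensional spaces. \textit{Journal of Computer and System Sciences}, 68, 2004.

\bibitem[HN20]{HN} B.~Hanin and M.~Nica. Products of many large random matrices and gradients in deep neural networks. \textit{Communications in Mathematical Physics}, 376, 2020.

\bibitem[IS15]{IS} S.~Ioffe and C.~Szegedy. Batch normalization: accelerating deep network training by reducing internal covariate shift. \textit{ICML}, 2015.

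\bibitem[JDB23]{JDB} A.~Joudaki, H.~Daneshmand and F.~Bach. On bridging the gap between mean field and finite width in deep random neural networks with batch normalization. arXiv:2205.13076.

\bibitem[Lab19]{Lab} A.~Labatie. Characterizing well-behaved vs.\ pathological deep neural networks. \textit{ICML}, 2019.

\bibitem[Mar76]{Mar} R.~A.~Maronna. Robust M-estimators of multivariate location and scatter. \textit{Annals of Statistics}, 4, 1976.

\bibitem[MJO$^+$24]{Met} A.~Meterez, A.~Joudaki, F.~Orabona, A.~Immer, G.~R\"atsch and H.~Daneshmand. Towards training without depth limits: batch normalization without gradient explosion. \textit{ICLR}, 2024.

\bibitem[PSC17]{PSC} G.~Philipp, D.~Song and J.~G.~Carbonell. The exploding gradient problem demystified. arXiv:1712.05577.

\bibitem[SHDJ26]{SHDJ} A.~Soleymani, R.~Hosseinpourkhoshkbari, H.~Daneshmand and P.~Jaillet. On Lipschitz explosion in deep neural networks with normalization: consequences for optimization and adversarial robustness. arXiv:2611.08775.

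\bibitem[YPR$^+$19]{Yang} G.~Yang, J.~Pennington, V.~Rao, J.~Sohl-Dickstein and S.~S.~Schoenholz. A mean field theory of batch normalization. \textit{ICLR}, 2019.

\end{thebibliography}

\end{document}
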